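\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\ml}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}

\title{ID3 Learns Juntas for Smoothed Tree Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ID3 algorithm is routinely run on correlated features, but its known guarantee for learning general juntas assumes that the features are independent. We prove that the unmodified algorithm learns $O(\log n)$-juntas exactly, in polynomial time, under smoothed Bayesian networks in which every feature has at most one parent. These include product distributions, Markov chains and trees of unbounded degree. The result holds for every strictly concave impurity function, including the entropy. It cannot be extended to two parents: we give a smoothed network of that kind on which ID3 needs $n^{\Omega(\log\log n)}$ examples to gain a constant advantage over random guessing.
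\end{abstract}

\section{Introduction}

Greedy decision tree algorithms such as ID3 \cite{quinlan} work far better in practice than their worst-case behavior suggests. Smoothed analysis \cite{st} offers an explanation: the hard instances may disappear once the distribution is slightly perturbed. Brutzkus, Daniely and Malach \cite{bdm} confirmed this for $k$-juntas, which are functions of only $k$ of the $n$ input bits. They showed that for $k=\log n$, ID3 learns every such function in polynomial time, provided that the bits are independent and their biases are randomly perturbed.

Independence is central to that result. It makes the gain of every irrelevant feature vanish, so the algorithm splits only on relevant ones. This fails even for simple correlated features. Let three bits be independent noisy copies of a fair bit $x_1$, each correct with probability $3/4$, and let the label be their majority. The irrelevant bit $x_1$ agrees with the label with probability $27/32$, and each relevant bit only with probability $26/32$. Given enough examples, ID3 splits first on $x_1$, and a small perturbation does not change this.

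In this paper we show that ID3 nevertheless learns juntas whenever the dependencies between the features form a forest, the model of Chow and Liu \cite{cl}. The algorithm does not know the forest, the degrees are arbitrary, and the correlations may be much larger than the perturbation. It may split on irrelevant features, but it returns an exactly correct tree of depth at most $2k-1$. We also show that the guarantee breaks down when a feature may have two parents.

\paragraph{Related Work}
Kalai and Teng \cite{kt} introduced smoothed product distributions and learned decision trees under them by a Fourier algorithm. Hellerstein et al.\ \cite{skew} studied how a change of product distribution exposes relevant variables to a greedy learner. The work closest to ours is \cite{bdm}, whose theorem on juntas is the case of a forest with no edges. Blanc, Lange, Qiao and Tan \cite{blqt} showed that this theorem extends neither to general shallow trees nor to targets that are only close to juntas. We keep the targets and enlarge the class of distributions.

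Other analyses of greedy trees typically assume independent features \cite{fp,blt,tkb,mgbh}, or impose a condition on the target and the distribution under which greedy splits make progress \cite{km,sz,chi}. We allow every junta and derive the progress from smoothing.

For dependent features, Chandrasekaran and Klivans \cite{ck} learn juntas under Markov random fields of bounded width with a smoothed external field. Their graphs may contain cycles. However, they use a specially designed algorithm that must be given the graph or learn it first, and their bound is exponential in its maximum degree. Heidari and Khardon \cite{hk} learn DNF formulas under a class of tree networks, using membership queries. Our result concerns ID3 itself, uses only random examples, and has no dependence on the degree. To our knowledge it is the first polynomial guarantee for ID3 on arbitrary $\log(n)$-juntas beyond product distributions.

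\subsection{Problem Setting}

\paragraph{The ID3 Algorithm}
Examples are pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$, where $n\ge2$. An \emph{impurity function} is a strictly concave $C:[0,1]\to\mathbb{R}$ with $C(0)=C(1)=0$. The gain of coordinate $i$ on a sample $S$ is
\[
\Gain(S,i)=C(\E_S[y])-\E_S\big[C(\E_S[y\mid x_i])\big].
\]
If $S$ is \emph{pure}, meaning that it does not contain both labels, ID3 returns a leaf with the common label (an arbitrary one if $S$ is empty). Otherwise it splits on an unused coordinate of maximal gain and recurses on the two parts of $S$. Ties are broken by any fixed order of the coordinates.

\paragraph{Learning Juntas}
We assume that $y=f(x)$, where $f$ depends only on the coordinates in a set $J$ of size $k\ge1$. The loss of a tree $T$ is $\ml_\cd(T)=\P_{(x,y)\sim\cd}[T(x)\ne y]$.

The features follow a Bayesian network. That is, there is a directed acyclic graph $G$ on $[n]$, and the bits are generated in topological order, each depending on its parents $\pa(i)$. For $\alpha,c\in(0,1/2)$, a \emph{smoothed $(\alpha,c)$-network} is a random distribution with
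\[
\P[x_i=1\mid x_{\pa(i)}=b]=\hat p_i(b)+\Delta_i .
\]
Here the numbers $\hat p_i(b)\in(\alpha+c,1-\alpha-c)$ are arbitrary, and $\Delta_1,\dots,\Delta_n$ are independent and uniform on $[-c,c]$. The graph, the tables $\hat p_i$ and the target $f$ are chosen before $\Delta$ is drawn. Only one number per coordinate is random, so the effects $\hat p_i(b)-\hat p_i(b')$ of the parents remain adversarial.

If every vertex has at most one parent, we call $\cd$ a \emph{smoothed $(\alpha,c)$-tree distribution}. If $G$ has no edges, we get exactly the model of \cite{bdm}.

\subsection{Results}

\paragraph{Learning Juntas under Tree Distributions}
Our main result is the following.

\begin{theorem}\label{thm:main}
For all $\alpha,c$ there is a polynomial $p$ with the following property. Let $\cd$ be a smoothed $(\alpha,c)$-tree distribution labeled by a $k$-junta, and run ID3, with any impurity function, on at least $p(2^k,1/\delta)\log n$ examples. With probability at least $1-\delta$ over the perturbation and the sample, the output $T$ has depth at most $2k-1$ and $\ml_\cd(T)=0$.
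\end{theorem}

For $k=O(\log n)$, the sample size and the running time are polynomial in $n$ and $1/\delta$.

The theorem strengthens \cite{bdm} in two ways even for product distributions. First, the impurity function there must be strongly concave and Lipschitz. This excludes the entropy, which is the original criterion of ID3. Our bound does not depend on $C$ at all. Second, the bound stated in \cite[Theorem 5]{bdm} grows as $c^{-8k}$ in the size of the perturbation. Theorem \ref{thm:junta} below gives $c^{-5k}$ for all forests, and $c^{-(2+\epsilon)(k+1)}$ for product distributions and Markov chains. We do not optimize the dependence on $\alpha$, for which \cite{bdm} has a better bound.

\paragraph{Parities under Networks with Two Parents}
The bound on the number of parents is the best possible, even if we only ask for a small advantage over random guessing.

\begin{theorem}\label{thm:lower}
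Let $\alpha=1/20$ and $c\le10^{-3}$. There is an absolute constant $\beta>0$ such that for every large $n$, some smoothed $(\alpha,c)$-network with at most two parents per vertex, labeled by a parity of at most $\log_2 n$ bits, has the following property. For every outcome of $\Delta$, every impurity function and every $m\le n^{\beta\log\log n}$, the tree $T$ that ID3 builds from $m$ examples satisfies $\E[\ml_\cd(T)]\ge\frac12-o(1)$.
\end{theorem}

\subsection{Open Question}

The network in Theorem \ref{thm:lower} has vertices with many children. Its analysis also uses the fact that all entries of a table receive the same perturbation. Positive results for other networks therefore remain possible. A natural next case is one in which a single split no longer disconnects the graph.

\begin{question}
Does ID3 learn $\log(n)$-juntas in polynomial time under smoothed Markov chains of order two, where $\pa(i)=\{i-1,i-2\}$?
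\end{question}

\section{Proofs}

\subsection{General Approach}

As in \cite{bdm}, we describe a node of the decision tree by a restriction $w\in\{0,1,*\}^n$, and we reduce learning to a lower bound on covariances at the nodes. The new difficulty is that ID3 may split on irrelevant coordinates, and its choice among them depends on the perturbation. There are $n^{\Theta(k)}$ conceivable nodes, which is too many for a union bound. We will confine the algorithm to a family of restrictions that has expected size $2^{O(k)}$ and is determined by one part of $\Delta$. The rest of $\Delta$ will then make a covariance large at every member of this family.

Let $\supp(w)=\{i:w_i\ne*\}$ and $|w|=|\supp(w)|$, and call the other coordinates \emph{free}. Let $\mx_w$ be the set of inputs that agree with $w$. We write $S_w$ for the examples of $S$ in $\mx_w$, and $\cd_w,\P_w,\E_w,\Cov_w$ for conditioning $\cd$ on $\mx_w$. Generating the bits in order shows that
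\begin{equation}\label{eq:mass}
\alpha^{|w|}\le\P[\mx_w]\le(1-\alpha)^{|w|}.
\end{equation}

\paragraph{Comparing splits}
The \emph{span} $\Lambda(S,i)$ is the smallest closed interval that contains the values of $\E_S[y\mid x_i]$. We write $\Lambda_w(i)$ for the same interval under $\cd_w$, and $|\Lambda_w(i)|$ for its length. In both cases the span contains $\mu=\E[y]$. If $q=\P[x_i=1]\in(0,1)$, its endpoints are
\begin{equation}\label{eq:ends}
\mu+\frac{\Cov(y,x_i)}{q}\qquad\text{and}\qquad\mu-\frac{\Cov(y,x_i)}{1-q}.
\end{equation}
In particular, the span contains every point within $|\Cov(y,x_i)|$ of $\mu$. The next lemma, an instance of Blackwell's comparison of experiments \cite{blackwell}, is the only fact about $C$ used for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:nest}
If $\Lambda(S,i)\subsetneq\Lambda(S,j)$ then $\Gain(S,i)<\Gain(S,j)$.
\end{lemma}

For free $i,j$, we say that $j$ \emph{beats $i$ by $\zeta$} at $w$ if $\Lambda_w(i)+[-\zeta,\zeta]\subseteq\Lambda_w(j)$.

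\paragraph{The structure of the forest}
Until Section \ref{sec:parity}, $\cd$ is a tree distribution and $\gamma\in(0,1]$ is a fixed parameter. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $\gamma$.

The distribution $\cd_w$ factorizes over the vertices and edges of the forest $G-\supp(w)$. It therefore has the \emph{Markov property}: different components are independent, and sets separated by a vertex are independent given that vertex.

Let $H_w$ be the set of vertices that lie on an undirected path in $G-\supp(w)$ with both ends in $J$. Paths with a single vertex are allowed. Coordinates outside $H_w$ lose to a neighbor.

\begin{lemma}\label{lem:outside}
Let $|w|\le2k-1$, and let $i\notin H_w$ be free with $|\Lambda_w(i)|>0$. Then some free coordinate beats $i$ by $\alpha^{2k+1}|\Lambda_w(i)|$ at $w$.
\end{lemma}

Write $H$ for $H_w$ when nothing is fixed, so that always $H_w\subseteq H$. Let $K\subseteq H$ consist of $J$ and the lowest common ancestors of pairs of its vertices, and put $\kappa=|K|\le 2k-1$. Every vertex of $H$ is in $J$ or has a descendant in $J$. This has two consequences. First, every set between $K$ and $H$ is closed under lowest common ancestors. Second, a vertex of $H\setminus K$ has exactly two neighbors in $H$, namely its parent and one child.

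Thus each component of $H\setminus K$ is a directed path $v_1\to\dots\to v_L$, preceded by some $v_0\in K$ and followed by some $v_{L+1}\in K$. We call these components \emph{corridors}. A corridor is determined by $v_{L+1}$, so there are fewer than $2k$ of them.

Let $\rho=1-2\alpha^2$, and let $B\ge1$ be a constant chosen in Lemma \ref{lem:corridor}. For a corridor as above and $j\in[L]$, define
\[
d_j=\min(j-1,L-j),\qquad q_j=\P[x_{v_j}=1\mid x_{v_0}=0],\qquad t_j=|q_j-\tfrac12|,\qquad \eta_j=B\rho^{\gamma d_j}.
\]
We call $v_i$ a \emph{candidate} if
\[
t_i+2\eta_i\ge t_j-\eta_j\qquad\text{for all } j\in[L].
\]
Roughly, a candidate is close to an end of the corridor, or is almost the most biased vertex in its interior. This definition does not involve $w$, and yet it contains all the corridor splits that ID3 might make.

\begin{lemma}\label{lem:corridor}
The following holds if $B$ is large enough in terms of $\alpha$. Let $P$ be a corridor and let $\supp(w)\subseteq H\setminus P$. If $v_i\in P$ is not a candidate and $\lambda=|\Lambda_w(v_i)|>0$, then some vertex of $P$ beats $v_i$ by $\Omega(\lambda^{1+\gamma})$ at $w$.
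\end{lemma}

Call $w$ \emph{admissible} if $|w|\le2k-1$ and $\supp(w)$ consists of vertices of $K$ and at most one candidate from each corridor. The three lemmas give the following reduction.

\begin{theorem}\label{thm:basic}
Fix an outcome of $\Delta$ and $\tau,\delta\in(0,1)$. Assume that for every admissible $w$ such that $f$ is not constant on $\mx_w$, some free $i$ has $|\Cov_w(y,x_i)|\ge\tau$. Then, given at least $2^{O(k)}\tau^{-2-2\gamma}\log(n/\delta)$ examples, ID3 returns a tree of depth at most $2k-1$ and zero loss with probability at least $1-\delta$.
\end{theorem}

Section \ref{sec:basic} proves these statements, and Section \ref{sec:junta} verifies the assumption of Theorem \ref{thm:basic}. Section \ref{sec:parity} proves Theorem \ref{thm:lower}.

\subsection{Proof of the basic lemmas}\label{sec:basic}

\begin{proof}[Proof of Lemma \ref{lem:nest}]
Let $Y_i=\E_S[y\mid x_i]$ and $Y_j=\E_S[y\mid x_j]$. Both have mean $\mu$. The interval $\Lambda(S,j)$ has positive length, so $\mu$ lies in its interior. Let $\ell$ be the affine function that agrees with $C$ at its endpoints. By strict concavity, $C>\ell$ in the interior. The proper subinterval $\Lambda(S,i)$ contains $\mu$, so one of its endpoints lies in this interior. Hence
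\[
\E_S[C(Y_i)]>\E_S[\ell(Y_i)]=\ell(\mu)=\E_S[\ell(Y_j)]=\E_S[C(Y_j)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outside}]
Removing $i$ breaks its component in $G-\supp(w)$ into branches, one for each neighbor. Since $i\notin H_w$, we have $i\notin J$ and at most one branch meets $J$. If none did, $x_i$ would be independent of $y$ under $\cd_w$, contradicting $|\Lambda_w(i)|>0$. Let $j$ be the neighbor of $i$ in the branch that meets $J$. By the Markov property,
\[
\E_w[y\mid x_i=b]=\sum_{b'\in\{0,1\}}\P_w[x_j=b'\mid x_i=b]\;\E_w[y\mid x_j=b'].
\]
By \eqref{eq:mass}, both weights are at least $\alpha^{|w|+2}\ge\alpha^{2k+1}$. So $\Lambda_w(i)$ lies inside $\Lambda_w(j)$, at distance at least $\alpha^{2k+1}|\Lambda_w(j)|\ge\alpha^{2k+1}|\Lambda_w(i)|$ from both ends.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corridor}]
The hidden constants in this proof depend only on $\alpha$, and not on $B$. Since $v_i$ is not a candidate, $\eta_i<1$. Hence $\rho^{d_i}<1/B$, and in particular $L\ge3$. Write $z_j=x_{v_j}$.

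\emph{The distribution of the corridor.}
The marginal of $\cd$ on $H$ is a tree distribution. Its only factors that involve $P$ are the transition probabilities $\P[z_j\mid z_{j-1}]$ for $1\le j\le L+1$. Both $y$ and the event $\mx_w$ are determined by $x_{H\setminus P}$. We conclude the following.
\begin{enumerate}
\item[(a)] Under $\cd_w$ and given $x_{H\setminus P}$, the vector $(z_1,\dots,z_L)$ is distributed as it is under $\cd$ given $z_0,z_{L+1}$.
\item[(b)] $\E_w[y\mid z_1,\dots,z_L]=g(z_1,z_L)$ for some $g:\{0,1\}^2\to[0,1]$.
\end{enumerate}
By (a), given all the other coordinates in $H$, each $z_j$ with $j\in[L]$ takes either value with probability at least $\alpha^2$. In particular, $\pi_j=\E_w[z_j]$ lies in $[\alpha^2,1-\alpha^2]$. Define
\[
\sigma_j=\sqrt{\pi_j(1-\pi_j)},\qquad \xi_j=\frac{z_j-\pi_j}{\sigma_j},\qquad r_{jl}=\E_w[\xi_j\xi_l].
\]
Then $\sigma_j\ge\alpha^2$ and $|\xi_j|\le1/\alpha$. Since $z_j$ is binary, $\E_w[\xi_l\mid z_j]=r_{jl}\xi_j$. The number $r_{j,j+1}^2$ is the product of $\E_w[z_{j+1}\mid z_j=1]-\E_w[z_{j+1}\mid z_j=0]$ and the same expression with the two indices exchanged. Each factor is at most $\rho$ in absolute value, so $|r_{j,j+1}|\le\rho$. By the Markov property, correlations multiply along the path. Therefore
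\begin{equation}\label{eq:corr}
|r_{jl}|\le\rho^{|j-l|}\qquad\text{and}\qquad r_{1j}r_{jL}=r_{1L}.
\end{equation}

Again by (a), $\pi_j$ is an average over $b,b'$ of the numbers
\[
\P[z_j=1\mid z_0=b,\ z_{L+1}=b']=\P[z_j=1\mid z_0=b]\cdot\frac{\P[z_{L+1}=b'\mid z_j=1]}{\P[z_{L+1}=b'\mid z_0=b]}.
\]
Under $\cd$, each step along the corridor shrinks the effect of the starting value by a factor of at most $1-2\alpha\le\rho$. So the first factor is within $\rho^j$ of $q_j$. The denominator is at least $\alpha$, and it is an average of the two values of $\P[z_{L+1}=b'\mid z_j]$. So the ratio is within $\rho^{L+1-j}/\alpha$ of $1$. This gives
\begin{equation}\label{eq:marg}
|\pi_j-q_j|=O(\rho^{d_j}).
\end{equation}

\emph{A formula for the spans.}
Expanding $g$ as a multilinear polynomial and substituting $z_j=\pi_j+\sigma_j\xi_j$, we get $g=a_0+a_1\xi_1+a_2\xi_L+a_3\xi_1\xi_L$ with coefficients of size $O(1)$. Given $z_j$, the variables $\xi_1$ and $\xi_L$ are independent. By (b) and \eqref{eq:corr}, for every $j\in[L]$,
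\begin{equation}\label{eq:formula}
\E_w[y\mid z_j]=a_0+(a_1r_{1j}+a_2r_{jL})\,\xi_j+\Gamma\xi_j^2,\qquad\text{where }\Gamma=a_3r_{1L}.
\end{equation}
Note that $\Gamma$ does not depend on $j$. Let $M=\max(|a_1|,|a_2|)$. The middle term of \eqref{eq:formula} is $O(M\rho^{d_j})$, and $|\Gamma|=O(\rho^{L-1})$. Hence
\begin{equation}\label{eq:lambda}
\lambda=O(M\rho^{d_i}+|\Gamma|)\qquad\text{and}\qquad\lambda=O(\rho^{d_i}).
\end{equation}
Let $\theta>0$ be a small constant. We consider two cases.

\emph{Case 1: $|\Gamma|\le\theta M$.}
Suppose that $|a_1|=M$. Otherwise, use $v_L$ in place of $v_1$. By \eqref{eq:formula},
\[
|\Cov_w(y,z_1)|=\sigma_1\left|a_1+a_2r_{1L}+\Gamma\,\E_w[\xi_1^3]\right|\ge\alpha^2\left(1-\rho-\theta/\alpha\right)M.
\]
On the other hand, \eqref{eq:lambda} gives $\lambda=O((1/B+\theta)M)$. We fix $\theta=\theta(\alpha)$ so small that $|\Cov_w(y,z_1)|\ge2\lambda$ for all large enough $B$. By \eqref{eq:ends}, $\Lambda_w(v_1)$ contains $[\mu-2\lambda,\mu+2\lambda]$, where $\mu=\E_w[y]$. Since $\Lambda_w(v_i)\subseteq[\mu-\lambda,\mu+\lambda]$, the vertex $v_1$ beats $v_i$ by $\lambda\ge\lambda^{1+\gamma}$.

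\emph{Case 2: $|\Gamma|>\theta M$.}
Now \eqref{eq:lambda} gives $|\Gamma|=\Omega(\lambda)$. Let $R(t)=\frac{1+2t}{1-2t}$. The two values of $\xi_j^2$ are $R(|\pi_j-\frac12|)$ and its reciprocal. On $[0,\frac12-\alpha^2]$, the functions $R$ and $1/R$ are $O(1)$-Lipschitz, with $R'\ge1$ and $(1/R)'\le-1$.

Let $I_j$ be the image of $\Lambda_w(v_j)$ under $s\mapsto(s-a_0)/\Gamma$. By \eqref{eq:marg} and \eqref{eq:formula}, the lower and upper endpoints of $I_j$ are within $O(\rho^{d_j})$ of $1/R(t_j)$ and $R(t_j)$, respectively. For large enough $B$, these errors are at most $\eta_j$.

Since $v_i$ is not a candidate, some $j$ has $t_j-t_i>\eta_j+2\eta_i$. By the bounds on the derivatives, $I_j$ extends beyond $I_i$ by at least $\eta_i$ on both sides. Thus $v_j$ beats $v_i$ by $|\Gamma|\eta_i$. This is $\Omega(\lambda^{1+\gamma})$, because $\eta_i\ge\rho^{\gamma d_i}=\Omega(\lambda^\gamma)$ by \eqref{eq:lambda}.
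\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
Choose $\zeta=2^{-O(k)}\tau^{1+\gamma}$ so that $\zeta\le\tau/2$, and so that the margins in Lemmas \ref{lem:outside} and \ref{lem:corridor} are at least $\zeta$ whenever the losing span has length at least $\tau/2$. Consider the event
\begin{equation}\label{eq:sample}
S_w\ne\emptyset\quad\text{and}\quad|\E_{S_w}[y]-\E_w[y]|<\zeta/2\qquad\text{for all $w$ with }|w|\le2k.
\end{equation}
There are at most $(2n+1)^{2k}$ such restrictions. For each of them, \eqref{eq:mass} and Chernoff's bound give $|S_w|\ge\alpha^{2k}m/2$, except with probability $e^{-\alpha^{2k}m/8}$. In that case, Hoeffding's bound shows that the estimate fails with probability at most $2e^{-\alpha^{2k}m\zeta^2/4}$. So for the stated sample size $m$, the event \eqref{eq:sample} has probability at least $1-\delta$. Assume that it holds.

Define the potential
\[
\Phi(w)=2|J\setminus\supp(w)|-\#\{\text{components of }G-\supp(w)\text{ that meet }J\}\ \ge0 .
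\]
We prove by induction that every node $w$ visited by ID3 is admissible and satisfies $|w|+\Phi(w)\le2k-1$. This holds at the root. Suppose that it holds at $w$. If $f$ is constant on $\mx_w$, then $w$ is a leaf, and its label is correct because $S_w\ne\emptyset$.

Otherwise, some free $i^*$ has $|\Cov_w(y,x_{i^*})|\ge\tau$. By \eqref{eq:ends}, $\Lambda_w(i^*)$ contains every point within $\tau$ of $\E_w[y]$. By \eqref{eq:sample}, passing from $\cd_w$ to $S_w$ moves each endpoint of each span by less than $\zeta/2$. In particular, $\Lambda(S_w,i^*)$ has positive length. So $S_w$ is not pure, and ID3 splits on some coordinate $i$. By Lemma \ref{lem:nest}, no coordinate beats $i$ by $\zeta$ at $w$. This has three consequences.
\begin{itemize}
\item $|\Lambda_w(i)|>\tau/2$, since otherwise $i^*$ would beat $i$ by $\tau/2$.
\item $i\in H_w$, by Lemma \ref{lem:outside}.
\item If $i$ lies in a corridor $P$, then the path that places $i$ in $H_w$ passes through all of $P$. So $P\cap\supp(w)=\emptyset$, and $i$ is a candidate by Lemma \ref{lem:corridor}.
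\end{itemize}
If $i\notin J$, then fixing $i$ disconnects two vertices of $J$, so the number of components that meet $J$ increases. If $i\in J$, then the first term of $\Phi$ drops by $2$ and the number of such components drops by at most $1$. In both cases $\Phi$ drops by at least $1$. Hence both children of $w$ satisfy the induction hypothesis.

It follows that the depth is at most $2k-1$ and that every leaf agrees with $f$.
\end{proof}

\subsection{Juntas}\label{sec:junta}

We now use the perturbation. Its part outside $K$ makes the admissible restrictions few, and its part inside $K$ makes the covariances large.

\begin{lemma}\label{lem:count}
The set $W$ of admissible restrictions is determined by $(\Delta_j)_{j\notin K}$, and $\E_\Delta|W|\le2^{O(k)}c^{-2\gamma k}$.
\end{lemma}

\begin{lemma}\label{lem:anti}
Fix $(\Delta_j)_{j\notin K}$. Let $\supp(w)\subseteq H$ and $|w|\le2k-1$, and suppose that $f$ is not constant on $\mx_w$. Then there is a free $i\in J$ such that
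\[
\E_{\Delta_K}\Big[|\Cov_w(y,x_i)|^{-1/3}\Big]\le2^{O(k)}c^{-(\kappa+1)/3}.
\]
\end{lemma}

Together with Theorem \ref{thm:basic}, these lemmas yield a quantitative form of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:junta}
For every $\alpha$ and every $\epsilon\in(0,1]$ there is $A=A(\alpha,\epsilon)$ such that the conclusion of Theorem \ref{thm:main} holds whenever the number of examples satisfies
\[
m\ge A^k\,c^{-(2+\epsilon)(\kappa+1)}\,\delta^{-7}\log(n/\delta).
\]
Here $\kappa\le2k-1$ for every forest, and $\kappa=k$ for product distributions and Markov chains.
\end{theorem}

\begin{proof}
Take $\gamma=\epsilon/26$. Condition on $(\Delta_j)_{j\notin K}$, which fixes $W$. Apply Lemma \ref{lem:anti} and Markov's inequality to each $w\in W$ on which $f$ is not constant, take a union bound, and then average using Lemma \ref{lem:count}. The assumption of Theorem \ref{thm:basic} fails with probability at most
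\[
2^{O(k)}\,c^{-2\gamma k}\,c^{-(\kappa+1)/3}\,\tau^{1/3}.
\]
Since $k\le\kappa$, this is at most $\delta/2$ for a suitable $\tau=2^{-O(k)}\delta^3c^{(1+6\gamma)(\kappa+1)}$. Now apply Theorem \ref{thm:basic} with failure probability $\delta/2$. The bound follows from $2(1+\gamma)(1+6\gamma)\le2+\epsilon$ and $6(1+\gamma)\le7$. Finally, $K=J$ when no vertex has two children.
\end{proof}

The proof of Lemma \ref{lem:count} is an isolation argument in the style of \cite{mvv,bv}, applied to the dependent numbers $q_j$.

\begin{proof}[Proof of Lemma \ref{lem:count}]
Fix a corridor $P$. With $q_0=0$, we have
\[
q_j=\hat p_{v_j}(0)+\big(\hat p_{v_j}(1)-\hat p_{v_j}(0)\big)q_{j-1}+\Delta_{v_j}.
\]
So the candidates of $P$ depend only on $(\Delta_v)_{v\in P}$. This proves the first claim.

Let $F\subseteq\mathbb{R}$ be a set of measure at most $s$ that is determined by $(q_j)_{j\ne i}$. We claim that
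\begin{equation}\label{eq:isolate}
\P_\Delta[q_i\in F]\le s/c.
\end{equation}
For $i=L$ this follows by conditioning on the earlier perturbations. For $i<L$, fix all perturbations except $\Delta_{v_i}$ and $\Delta_{v_{i+1}}$. Then $F$ is determined by $q_{i+1}$, which is confined to an interval of length $4c$. The pair $(q_i,q_{i+1})$ is the image of $(\Delta_{v_i},\Delta_{v_{i+1}})$ under an affine map of determinant $1$, so its density is at most $1/(4c^2)$. Fubini's theorem gives \eqref{eq:isolate}.

Let $U_i=\max_{j\ne i}(t_j-\eta_j)$, with $U_1=-\infty$ if $L=1$. At most one index satisfies $t_i-\eta_i>U_i$. Every other candidate satisfies $U_i-3\eta_i\le t_i-\eta_i\le U_i$. This confines $q_i$ to a set of measure at most $6\eta_i$ that is determined by the other $q_j$. Using \eqref{eq:isolate} and $\min(1,s)\le s^\gamma$, the number $N_P$ of candidates satisfies
\[
\E_\Delta[N_P]\le1+\sum_{i=1}^L\min\Big(1,\frac{6\eta_i}{c}\Big)\le1+2\sum_{d\ge0}\Big(\frac{6B\rho^{\gamma d}}{c}\Big)^{\gamma}=O(c^{-\gamma}).
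\]
Finally, $|W|\le3^\kappa\prod_P(1+2N_P)$. The product has fewer than $2k$ factors, and they are independent.
\end{proof}

The proof of Lemma \ref{lem:anti} exposes one perturbation at a time. It adapts to forests the anti-concentration of multilinear polynomials that is used in \cite{kt,bdm}.

\begin{proof}[Proof of Lemma \ref{lem:anti}]
If $\psi$ is uniform on an interval of length $2c$, then for all $a\in\mathbb{C}$ and $s\in(0,1)$,
\begin{equation}\label{eq:moment}
\E|\psi-a|^{-s}\le\frac{c^{-s}}{1-s},
\end{equation}
because the expectation is largest when $a$ is the midpoint.

\emph{From a covariance to a mean.}
Let $f_w$ be $f$ with the values of $w$ substituted. Choose $i$ such that $f_w$ depends on $x_i$ but on no proper descendant of $i$. Let $G_i$ consist of $i$ and its descendants. Let $f_b$ be $f_w$ with $x_i=b$, and let $\chi$ be the indicator that $x$ agrees with $w$ outside $G_i$. Put $\phi=\hat p_i(x_{\pa(i)})+\Delta_i$. The functions $f_0,f_1,\chi,\phi$ involve only coordinates outside $G_i$. Finally, let $\ell_b\ge\alpha^{|w|}$ be the probability that $x$ agrees with $w$ on $G_i$, given $x_i=b$.

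Define $Z_b=\P[\mx_w,\,x_i=b]$ and $N_b=\P[\mx_w,\,x_i=b,\,y=1]$. Generating the coordinates outside $G_i$ first, we get
\begin{align*}
Z_1&=\ell_1\E[\chi\phi],& Z_0&=\ell_0\E[\chi(1-\phi)],\\
N_1&=\ell_1\E[\chi\phi f_1],& N_0&=\ell_0\E[\chi(1-\phi)f_0].
\end{align*}
Let $Q=N_1Z_0-N_0Z_1$. Then $Q=\P[\mx_w]^2\Cov_w(y,x_i)$, so $|\Cov_w(y,x_i)|\ge|Q|$.

The perturbation $\Delta_i$ enters these expressions only through $\phi$. Hence $Q$ is a polynomial of degree at most two in $\Delta_i$, and the coefficient of $\Delta_i^2$ is
\[
-\ell_0\ell_1\E[\chi]\cdot V,\qquad\text{where } V=\E[g]\text{ and } g=\chi\cdot(f_1-f_0).
\]
We have $\ell_0\ell_1\E[\chi]\ge\alpha^{3|w|}$. If $V\neq0$, factor $Q$ over $\mathbb{C}$ and apply the Cauchy--Schwarz inequality and \eqref{eq:moment} with $s=2/3$. This gives
\begin{equation}\label{eq:quad}
\E_{\Delta_i}|Q|^{-1/3}\le3c^{-2/3}\alpha^{-|w|}\,|V|^{-1/3}.
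\end{equation}

\emph{The mean is rarely small.}
The function $g$ takes values in $\{-1,0,1\}$, and it is not identically zero by the choice of $i$. It depends only on the coordinates in $U=(K\cup\supp(w))\setminus G_i$, a set that is closed under lowest common ancestors.

From each $u\in U$, follow parents until just before returning to $U$, or until there is no parent. The vertices visited after $u$ lie outside $U\cup G_i$, and hence outside $K$, so their perturbations are fixed. By closure under lowest common ancestors, the walks from different vertices of $U$ are disjoint. Summing out the visited vertices shows that $x_U$ is itself a tree distribution. In it, each conditional probability of $x_u=1$ equals $\Delta_u$ plus a fixed average of the entries of $\hat p_u$.

List $U$ as $u_1,\dots,u_s$, with ancestors first, and choose $x^*\in\{0,1\}^U$ with $|g(x^*)|=1$. Let $V_l$ be the expectation of $g$ given that $x$ agrees with $x^*$ on $u_1,\dots,u_l$. Let $V_l'$ be the same expectation with the value at $u_l$ flipped. Then $V_0=V$, $|V_s|=1$ and
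\[
V_{l-1}=\psi_lV_l+(1-\psi_l)V'_l,
\]
where $\psi_l\in[\alpha,1-\alpha]$ is the conditional probability of the value $x^*_{u_l}$. Apart from the fixed perturbations, $\psi_l$ depends only on $\Delta_{u_l}$, while $V_l$ and $V'_l$ depend only on $\Delta_{u_{l+1}},\dots,\Delta_{u_s}$.

If $u_l\in\supp(w)$, then $V_l'=0$ and $|V_{l-1}|\ge\alpha|V_l|$. Otherwise $u_l\in K\setminus\{i\}$, and $\psi_l$ is uniform on an interval of length $2c$. If $|V_l-V'_l|\le|V_l|/2$, then $|V_{l-1}|\ge|V_l|/2$. If not, then $|V_{l-1}|\ge|\psi_l-a|\,|V_l|/2$ for some $a$ that does not depend on $\psi_l$. In either case, by \eqref{eq:moment},
\[
\E_{\Delta_{u_l}}|V_{l-1}|^{-1/3}\le2c^{-1/3}|V_l|^{-1/3}.
\]
There are at most $|w|$ steps of the first kind and at most $\kappa-1$ of the second. Therefore $V\ne0$ almost surely, and
\[
\E_{\Delta_K}|V|^{-1/3}\le\alpha^{-|w|/3}\big(2c^{-1/3}\big)^{\kappa-1}.
\]
Combining this with \eqref{eq:quad} proves the lemma.
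\end{proof}

\subsection{Parities}\label{sec:parity}

In a forest, every split on an irrelevant coordinate disconnects two relevant ones. With two parents this is no longer so, and the algorithm can exhaust its sample on such splits. In this section $n$ is sufficiently large and all constants are absolute.

Let $r=\lfloor\frac12\log_2n\rfloor$. The relevant coordinates form $r$ pairs. They have no parents and have $\hat p_i=1/2$. Let $u_a$ be the XOR of pair $a$, and let $y=u_1\oplus\dots\oplus u_r$. The other coordinates, called \emph{proxies}, are divided among the pairs so that each pair has at least $n/(2r)$ of them. A proxy $j$ of pair $a$ has the two bits of the pair as its parents, and $\hat p_j=(1+u_a)/16$.

Fix any $\Delta\in[-c,c]^n$. The conditional means of the proxies lie in $[\frac1{20},\frac16]$. For a coordinate $i$ of pair $a$ and $b\in\{0,1\}$, direct calculation gives
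\begin{equation}\label{eq:pair}
\P[u_a=b]\ge\tfrac13,\qquad\big|\P[x_i=1\mid u_a=b]-\tfrac12\big|\le\frac{2c}{1-4c^2}\le3c .
\end{equation}
Let $h=\lfloor\frac r4\log_{20}r\rfloor=\Theta(\log n\log\log n)$. Call a restriction \emph{weak} if it fixes at most $h$ coordinates, at most one of which is relevant.

\begin{lemma}\label{lem:weak}
Uniformly over weak $w$, we have $\E_w[y]=\frac12\pm o(1)$.
\end{lemma}

\begin{lemma}\label{lem:reach}
Let $m\le(20/19)^{h/2}$. With probability $1-o(1)$ over $S\sim\cd^m$ and an independent input $X$ from $\cd$, the leaf that $X$ reaches in the tree of ID3 is weak.
\end{lemma}

Theorem \ref{thm:lower} follows, since $(20/19)^{h/2}=n^{\Omega(\log\log n)}$ and a weak leaf errs with probability $\frac12-o(1)$ whatever its label.

\begin{proof}[Proof of Lemma \ref{lem:weak}]
The bits $u_a$ are independent under $\cd_w$. For at least $r/2-1$ pairs, $w$ fixes neither bit of the pair and at most $2h/r\le\frac12\log_{20}r$ of its proxies. For such a pair, each value of $u_a$ has probability at least $\frac13\cdot20^{-2h/r}\ge\frac1{3\sqrt r}$ under $\cd_w$. Hence
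\[
\big|\E_w[(-1)^y]\big|\le\Big(1-\frac{2}{3\sqrt r}\Big)^{r/2-1}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
Let $t=\lceil\log\log n\rceil$. Consider a pair $a$ and a restriction $w$ that fixes only proxies, such that $|w|\le h$ and $S_w$ is not pure. Let $N_b$ be the number of examples in $S_w$ with label $b$. Among them, let $\pi_b$ be the fraction with $u_a=1$, and let $\nu_b(i)$ be the fraction with $x_i=1$. We assume that $N_1\le N_0$. Otherwise, exchange the roles of the labels in what follows.

Call a free proxy $j$ of pair $a$ \emph{good} at $w$ if one of the following holds:
\begin{enumerate}
\item[(i)] $N_0\le t^4$, and $x_j=y$ throughout $S_w$;
\item[(ii)] $N_1\le t^4<N_0$, $\nu_1(j)=1$ and $\nu_0(j)\le1/3$;
\item[(iii)] $t^4<N_1$ and $|\nu_1(j)-\nu_0(j)|\ge|\pi_1-\pi_0|/16+6t/\sqrt{N_1}$.
\end{enumerate}

\emph{Good proxies exist.}
Fix $w$ and $a$. Condition on $u_1,\dots,u_r$ and $x_{\supp(w)}$ in every example. This determines which examples are in $S_w$, as well as $N_b$ and $\pi_b$. The values of the free proxies in all the examples remain independent.

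In the range (i), a given proxy is good with probability at least $20^{-2t^4}$. In the range (ii), the probability is at least $20^{-t^4}/2$, by Markov's inequality for $\nu_0(j)$.

In the range (iii), the mean of $\nu_1(j)-\nu_0(j)$ is $(\pi_1-\pi_0)/16$. Divide the examples with label $1$ into $t^3$ blocks, each of size at least $N_1/(2t^3)\ge t/2$. By the Berry--Esseen theorem, with probability $\Omega(1)$ the sum of $x_j$ over a block deviates from its mean by at least the square root of the block size, in the direction of the sign of $\pi_1-\pi_0$ (upward if this is zero). If this happens in all the blocks, then $\nu_1(j)$ deviates in that direction by at least $\sqrt{t^3/(2N_1)}\ge7t/\sqrt{N_1}$. Independently, by Chebyshev's inequality, $\nu_0(j)$ is within $t/\sqrt{N_1}$ of its mean with probability at least $1/2$.

So in every range, each free proxy of pair $a$ is good with probability at least $e^{-O(t^4)}\ge n^{-1/2}$, independently of the others. There are at least $n/(3r)$ of them. By a union bound, except with probability $r(2n+1)^he^{-\sqrt n/(3r)}=o(1)$, every pair has a good proxy at every $w$ as above.

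\emph{Good proxies have larger gain.}
For a coordinate $i$ of pair $a$, let
\[
\bar\nu_b(i)=(1-\pi_b)\,\P[x_i=1\mid u_a=0]+\pi_b\,\P[x_i=1\mid u_a=1].
\]
Call $i$ \emph{typical} at $w$ if $|\nu_b(i)-\bar\nu_b(i)|\le t/\sqrt{N_b}$ for both $b$. By \eqref{eq:pair}, a typical $i$ has $\nu_b(i)\in[0.4,0.6]$ whenever $N_b>t^4$. Let $i$ be typical, and let $j$ be a good proxy of the same pair. We claim that $\Lambda(S_w,i)\subsetneq\Lambda(S_w,j)$ in the ranges (ii) and (iii).

In the range (ii), we use Bayes' rule. For every coordinate $l$, the value $\E_{S_w}[y\mid x_l=b]$ is the same strictly increasing function of the ratio
\[
\P_{S_w}[x_l=b\mid y=1]\,\big/\,\P_{S_w}[x_l=b\mid y=0]\in[0,\infty].
\]
For $i$, both ratios lie in $[0,2.5]$. For $j$, one is $0$ and the other is at least $3$. This proves the claim in this range.

In the range (iii), we have $\Cov_{S_w}(y,x_l)=\mu(1-\mu)(\nu_1(l)-\nu_0(l))$, where $\mu=\E_{S_w}[y]$. By \eqref{eq:pair},
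\[
|\nu_1(i)-\nu_0(i)|\le6c|\pi_1-\pi_0|+2t/\sqrt{N_1}.
\]
Hence $|\Cov_{S_w}(y,x_j)|>2.5\,|\Cov_{S_w}(y,x_i)|$. Since $\P_{S_w}[x_i=1]\in[0.4,0.6]$, the claim follows from \eqref{eq:ends}.

\emph{The path of $X$.}
Let $T'$ be the tree obtained by running ID3 on the proxies only, with the same order for ties, and stopping at depth $h$. Its nodes at depth $h$ are disjoint subcubes, and at most $m$ of them contain an example. By \eqref{eq:mass}, the path of $X$ in $T'$ ends at a pure node, except with probability $m(19/20)^h=o(1)$.

Condition on $X$, and on $u_1,\dots,u_r$ and all the proxies in every example. This determines the path of $X$ in $T'$. The values of a relevant coordinate $i$ remain independent across examples, and $\nu_b(i)$ has mean $\bar\nu_b(i)$ at each internal node of the path. By Hoeffding's bound, all relevant coordinates are typical at all these nodes, except with probability $8rhe^{-2t^2}=o(1)$.

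Assume that none of the three exceptional events occurs, and follow $X$ in the actual run of ID3. At an internal node of the path in the range (ii) or (iii), Lemma \ref{lem:nest} shows that every relevant coordinate has smaller gain than some proxy. So ID3 makes the same split as $T'$. At a node in the range (i), a good proxy has gain $C(\mu)$. Since $C>0$ on $(0,1)$, every split of maximal gain then has two pure children, which are leaves. Thus the path of $X$ has at most $h$ splits, and only the last one can be on a relevant coordinate.
\end{proof}

\end{document}
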